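# Characterizing When a Smaller Learning Rate Gives Temporal Difference Learning a Smaller Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov jump linear system theory gives the exact limiting mean square error of temporal difference (TD) learning with a constant learning rate $\alpha$. In this paper, we ask whether that limit increases with $\alpha$. For the IID case, it always does. For the Markov case, we prove that it does for $\alpha\le c(1-\gamma)\lambda/\tau$, whatever the rewards. Here $c$ is an absolute constant, $\gamma$ is the discount factor, $\lambda$ is the smallest eigenvalue of the feature covariance, and $\tau$ is the mixing time. This range is sharp in all three parameters. Outside it, the error curve can approximate any nonnegative continuous function, even for tabular TD and even when the visited states are independent. One comparison between learning rates holds regardless of mixing and conditioning. Lowering $\alpha$ multiplies the mean square error of the temporal differences by at most $(1+o(1))/(1-\gamma^2)$ as $\alpha\to0$, and this constant is optimal.

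## 1 Introduction

Temporal difference (TD) learning [20] is the basic method for policy evaluation in reinforcement learning. With a constant learning rate $\alpha$, its iterates keep fluctuating around the target $\theta^*$. Finite sample analyses bound the remaining error by a quantity that grows with $\alpha$ [1, 19], and recent work obtains guarantees with learning rates that do not depend on the conditioning of the features [12, 15]. Exact error curves for episodic lookup-table TD were computed in [18]. Hu and Syed [8] used Markov jump linear system (MJLS) theory to compute

$$\delta^\infty(\alpha)=\lim_{k\to\infty}\mathbb E|\theta^k-\theta^*|^2$$

exactly, with linear function approximation and at every stable learning rate. They read their formula as a trade-off, in which a smaller $\alpha$ converges more slowly but ends with a smaller error.

We ask whether the second half of this trade-off is true: **is $\delta^\infty$ an increasing function of $\alpha$?** An increasing upper bound cannot decide this. The closest results that we know are expansions at $\alpha=0$. The stationary bias has a power series [9] (see also [13]), and the stationary second moment is linear in $\alpha$ up to an additive $O(\alpha^2)$ remainder [11]. These results give no range of monotonicity that is uniform in the rewards, since the linear term can be arbitrarily small compared with the remainder.

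Our approach is to split $\delta^\infty$ into two nonnegative parts, and to bound the derivatives of these parts by the parts themselves. Our contributions are as follows.

1. For general Markovian linear stochastic approximation, we give an explicit range of $\alpha$ on which the log-log slope of $\delta^\infty$ lies essentially between 1 and 2. On this range we obtain a two-term formula for $\delta^\infty$ with a small relative error. Both bounds are uniform in the dimension and the noise (Theorem 2).
2. For TD(0), this range is $\alpha\lesssim(1-\gamma)\lambda/\tau$. We show that it is sharp, because halving $\alpha$ can multiply the error by a factor of order $\alpha\tau/((1-\gamma)\lambda)$ (Theorem 3).
3. We show that the error curves of TD(0) can approximate any nonnegative continuous function. This holds for tabular TD, and also for independent states with an exactly representable value function (Theorem 4).
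4. We show that the mean square error of the temporal differences is monotone up to the asymptotically sharp factor $1/(1-\gamma^2)$, for every chain and feature map (Theorem 5).

To our knowledge, these statements are new. The IID result (Theorem 1) is a standard argument, included for contrast. Section C credits the techniques that we borrow.

## 2 Background

### 2.1 Notation

We write $|\cdot|$ for Euclidean and spectral norms, $\sigma(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$.

Let $\{z^k\}$ be a finite irreducible Markov chain with transition matrix $P$ and stationary law $\pi$. We assume that it is aperiodic or started from $\pi$. For a vector- or matrix-valued function $g$ of the state, set

$$(Pg)_i=\sum_jp_{ij}g_j,\qquad \Pi g=\sum_i\pi_ig_i,\qquad \|g\|^2=\sum_i\pi_i|g_i|^2,\qquad \|g\|_\infty=\max_i|g_i|.$$

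Products of such functions are pointwise. The time reversal $P^*$ is the adjoint of $P$ in $L^2(\pi)$. The mixing time is the least $\tau\ge1$ for which every row of $P^\tau$ is within total variation distance $1/4$ of $\pi$.

### 2.2 Markov jump linear systems

Following [8], we study

$$\xi^{k+1}=H(z^k)\xi^k+\alpha b(z^k),\qquad H_i=I+\alpha A_i, \tag{1}$$

where $\bar A=\Pi A$ is Hurwitz and $\Pi b=0$. We call $\alpha>0$ *stable* if $\sigma(\mathcal H_{22})<1$, where $\mathcal H_{22}=(P^{\mathsf T}\otimes I)\operatorname{diag}(H_i\otimes H_i)$. The transpose of this matrix represents the order-preserving map

$$(\mathcal LY)_i=H_i^{\mathsf T}(PY)_iH_i .$$

**Proposition 1** ([3, Theorem 3.9]). *The following are equivalent:*

- *$\alpha$ is stable.*
- *There is $Y$ with $Y_i\succ0$ and $(Y-\mathcal LY)_i\succ0$ for all $i$.*
- *When $b=0$, we have $\mathbb E|\xi^k|^2\to0$ from every initial condition $(\xi^0,z^0)$.*

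For stable $\alpha$, the moments $\mathbb E[\xi^k\mathbf 1_{\{z^k=i\}}]$ and $\mathbb E[\xi^k(\xi^k)^{\mathsf T}\mathbf 1_{\{z^k=i\}}]$ converge to limits $q_i^\infty$ and $Q_i^\infty$. These limits solve a nonsingular linear system whose coefficients are polynomial in $\alpha$ [8, Corollary 2]. In particular, the *error curve* $\delta^\infty(\alpha)=\sum_i\operatorname{trace}Q_i^\infty$ is rational on the set of stable learning rates.

## 3 A stationary perspective on the error curve

Fix a stable $\alpha$ and extend the stationary chain to all integer times. Products of the $H(z^k)$ decay geometrically in mean square, so

$$\xi^k=\alpha\sum_{j<k}H(z^{k-1})\cdots H(z^{j+1})\,b(z^j)$$

is a stationary solution of (1). The solution from any fixed initial condition approaches it in mean square. We use this stationary solution from now on.

**Lemma 1.** *Define*

$$u_i=\frac{q_i^\infty}{\pi_i},\qquad g=Au+b,\qquad Z=\alpha\sum_{j\ge0}\mathcal L^jI,\qquad \nu^k=u(z^k)+\alpha g(z^k)-u(z^{k+1}).$$

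*Then $u=P^*(u+\alpha g)$, and*

$$\delta^\infty=B+W,\qquad B=\|u\|^2,\qquad W=\alpha^{-1}\,\mathbb E\big[(\nu^0)^{\mathsf T}Z(z^1)\nu^0\big]. \tag{2}$$

*Proof.* We have $u_i=\mathbb E[\xi^k\mid z^k=i]$, and $\xi^k$ is independent of $z^{k+1}$ given $z^k$. Conditioning (1) on $z^{k+1}$ therefore gives $u=P^*(u+\alpha g)$. Equivalently, $\mathbb E[\nu^j\mid z^{j+1},z^{j+2},\dots]=0$.

The process $\xi^k-u(z^k)$ solves (1) with input $\nu^k$ in place of $\alpha b(z^k)$. Hence

$$\xi^0=u(z^0)+\sum_{j<0}H(z^{-1})\cdots H(z^{j+1})\nu^j .$$

The conditional mean property makes all these terms orthogonal. By the Markov property, term $j$ has second moment $\mathbb E[(\nu^0)^{\mathsf T}(\mathcal L^{-1-j}I)(z^1)\nu^0]$. Summing gives (2). ∎

**Example 1: TD(0).** A *TD instance* consists of a finite irreducible chain $\{s^k\}$, a reward $r(s)$, a discount factor $\gamma\in[0,1)$, and features $\phi(s)$. We require $|\phi(s)|\le1$ and $\Sigma=\mathbb E[\phi\phi^{\mathsf T}]\succ0$ under the stationary law. With $\phi_k=\phi(s^k)$ and $\psi_k=\phi_k-\gamma\phi_{k+1}$, the update is

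$$\theta^{k+1}=\theta^k+\alpha\phi_k\big(r(s^k)-\psi_k^{\mathsf T}\theta^k\big). \tag{3}$$

This has the form (1), with

$$z^k=(s^k,s^{k+1}),\quad \xi^k=\theta^k-\theta^*,\quad A(z^k)=-\phi_k\psi_k^{\mathsf T},\quad b(z^k)=\phi_k\big(r(s^k)-\psi_k^{\mathsf T}\theta^*\big),$$

where $\theta^*$ is determined by $\Pi b=0$. The Cauchy–Schwarz inequality gives

$$x^{\mathsf T}\bar Ax\le-(1-\gamma)\,x^{\mathsf T}\Sigma x, \tag{4}$$

so $\bar A$ is Hurwitz. Multiplying the rewards by $t$ multiplies $\delta^\infty$ by $t^2$.

## 4 Error curves under the IID assumption

On symmetric matrices, define

$$\mathcal AQ=-(\bar AQ+Q\bar A^{\mathsf T}),\qquad \mathcal BQ=\sum_i\pi_iA_iQA_i^{\mathsf T},\qquad \mathcal T=\mathcal A^{-1}\mathcal B.$$

**Theorem 1.** *Suppose the $z^k$ are IID. Then $\alpha$ is stable if and only if $\alpha\sigma(\mathcal T)<1$. On this whole interval,*

$$\delta^\infty(\alpha)=\sum_{j\ge1}a_j\alpha^j,\qquad a_j=\operatorname{trace}\big(\mathcal T^{j-1}\mathcal A^{-1}\Pi(bb^{\mathsf T})\big)\ge0 .$$

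*Proof.* The map $\mathcal A^{-1}Q=\int_0^\infty e^{t\bar A}Qe^{t\bar A^{\mathsf T}}dt$ preserves positive definiteness, so $\mathcal T$ preserves order. An order-preserving map $\mathcal M$ has $\sigma(\mathcal M)<1$ exactly when $Y-\mathcal MY\succ0$ for some $Y\succ0$.

When $b=0$, second moments evolve under the order-preserving map $I-\alpha(\mathcal A-\alpha\mathcal B)$. Stability thus means that $(\mathcal A-\alpha\mathcal B)Y\succ0$ for some $Y\succ0$. Applying $\mathcal A^{-1}$ gives $\alpha\sigma(\mathcal T)<1$. For the converse, take $Y=\sum_{j\ge0}(\alpha\mathcal T)^j\mathcal A^{-1}I$.

The stationary $\xi^k$ has mean zero and is independent of $z^k$. Its second moment $\mathbb Q$ therefore solves $(\mathcal A-\alpha\mathcal B)\mathbb Q=\alpha\Pi(bb^{\mathsf T})$, and the Neumann series gives the formula. ∎

**Implication for TD learning.** With independently sampled transitions, halving any stable learning rate at least halves the final error.

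## 5 Error curves under the Markov assumption

Let $X_0$ solve $\bar A^{\mathsf T}X_0+X_0\bar A=-I$. Set $\kappa=|X_0|$ and $L=\max_i|A_i|$.

**Theorem 2.** *There are absolute constants $c,C>0$, with $Cc\le1/2$, for which the following holds. Suppose $\{z^k\}$ has mixing time $\tau$ and $\eta:=\alpha\tau L^2\kappa\le c$. Then $\alpha$ is stable, and for every $b$ with $\Pi b=0$,*

$$(1-C\eta)\,\delta^\infty\le\alpha\frac{d\delta^\infty}{d\alpha}\le(2+C\eta)\,\delta^\infty, \tag{5}$$

$$\big|\delta^\infty-c_1\alpha-c_2\alpha^2\big|\le C\sqrt\eta\;\delta^\infty. \tag{6}$$

*The coefficients $c_1,c_2\ge0$ do not depend on $\alpha$ and are given in (15).*

*Proof.* See Section B.1. We show that the parts $W$ and $B$ in (2) behave like multiples of $\alpha$ and $\alpha^2$, up to a cross term that they jointly absorb. ∎

Both terms in (6) are needed. If $b(z^k)=h(z^{k+1})-h(z^k)$ for a nonconstant function $h$, then $c_1=0$ and the error has order $\alpha^2$.

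**Corollary 1.** *Consider a TD instance with $\Sigma\succeq\lambda I$, whose state chain has mixing time at most $\tau$. For every reward function, $\delta^\infty$ is nondecreasing on $0<\alpha\le c(1-\gamma)\lambda/(4\tau)$.*

*Proof.* The chain of transitions has mixing time at most $\tau+1\le2\tau$. Also $L\le2$, and (4) gives $\kappa\le1/(2(1-\gamma)\lambda)$. Now apply (5). ∎

**Theorem 3.** *There is an absolute constant $c'>0$ with the following property. Let $\gamma\in[0,1)$ and $\lambda\in(0,1/2]$, let $\tau\ge5$ be an integer, and let $0<\alpha_0\le1/\tau$. There is a TD instance with one feature, $\Sigma\ge\lambda$, and mixing time at most $\tau$, for which every $\alpha\in(0,1]$ is stable and*

$$\delta^\infty(\alpha_0/2)\ \ge\ c'\,\frac{\alpha_0\tau}{(1-\gamma)\lambda}\;\delta^\infty(\alpha_0)\ >\ 0 .$$

*Proof.* See Section B.2. ∎

**The sharp range of monotonicity.** Suppose $(1-\gamma)\lambda\le c'/2$, and take $\alpha_0=2(1-\gamma)\lambda/(c'\tau)$. Halving this learning rate at least doubles the error. Thus the largest range on which all instances with these parameters have monotone error has length of order exactly $(1-\gamma)\lambda/\tau$.

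Up to a logarithm, restrictions of this form appear as sufficient conditions for stability and error bounds in [9, 19]. Stability does not require the factor $\lambda$, as Lemma A.1 shows. Monotonicity does.

**Theorem 4.** *Fix $\gamma,a\in(0,1)$, a continuous function $f:[a,1]\to[0,\infty)$, and $\varepsilon>0$. Each of the following classes contains an aperiodic TD instance for which every $\alpha\in(0,1]$ is stable and*

$$\max_{\alpha\in[a,1]}|\delta^\infty(\alpha)-f(\alpha)|\le\varepsilon .$$

*(a) Tabular instances, in which the features are the standard basis vectors.*

*(b) Instances whose states $s^k$ are IID and whose value function lies in the span of the features.*

*In case (a), the statement also holds when the squared errors at the states are weighted by their stationary probabilities.*

*Proof.* See Sections B.3 and B.4. ∎

**Arbitrary error curves.** The error can have any finite number of local minima, and the best learning rate in $[a,1]$ can be confined to any prescribed small interval. Case (b) shows how much Theorem 1 depends on its hypothesis. There the state chain mixes in one step, and the only dependence is that consecutive transitions share a state.

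Our constructions use slow mixing in (a) and ill-conditioned features in (b). By Corollary 1, for fixed $\gamma$, one of these is unavoidable if the curve is to decrease at very small $\alpha$.

We finally measure the error through the temporal differences that drive (3). Define

$$\mathcal R(\alpha)=\lim_{k\to\infty}\mathbb E\big(\psi_k^{\mathsf T}(\theta^k-\theta^*)\big)^2=\sum_i\psi(i)^{\mathsf T}Q_i^\infty\psi(i),$$

where $\psi(i)$ is the value of $\psi_k$ when $z^k=i$. This is the mean square gap between the temporal difference that the algorithm computes and the one it would compute at $\theta^*$. Set

$$\Gamma=\frac1{\sqrt{1-\gamma^2}},\qquad K(\alpha)=\Gamma\,\frac{1+\sqrt\alpha+2\alpha\Gamma}{1-\sqrt\alpha-2\alpha\Gamma}.$$

**Theorem 5.** *For every TD instance, every $\alpha\le1/(8\Gamma)$, and every stable $\alpha'>\alpha$,*

$$\mathcal R(\alpha)\le K(\alpha)^2\,\mathcal R(\alpha'). \tag{7}$$

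*Moreover, for each $\gamma\in(0,1)$,*

$$\lim_{\bar\alpha\downarrow0}\ \sup\ \frac{\mathcal R(\alpha)}{\mathcal R(\alpha')}=\frac1{1-\gamma^2}, \tag{8}$$

*where the supremum is over all TD instances with discount factor $\gamma$ and all $0<\alpha<\alpha'\le\bar\alpha$ with $\mathcal R(\alpha')>0$.*

*Proof.* By Lemma A.1, $\alpha$ is stable. Let $\xi^k$ and $\hat\xi^k$ be the stationary solutions at rates $\alpha$ and $\alpha'$ on the same trajectory. Put

$$t=\alpha/\alpha',\qquad x^k=\frac{\xi^k-t\hat\xi^k}{1-t},\qquad f_k=\psi_k^{\mathsf T}\hat\xi^k .$$

The input $b$ cancels from the recursion for $x^k$, leaving

$$x^{k+1}=x^k+\alpha\phi_k\big(f_k-\psi_k^{\mathsf T}x^k\big). \tag{9}$$

Lemma A.1 gives $\|\psi_k^{\mathsf T}x^k\|\le K(\alpha)\|f_k\|$. Since $\psi_k^{\mathsf T}\xi^k=tf_k+(1-t)\psi_k^{\mathsf T}x^k$ and $K(\alpha)\ge1$, we obtain (7). This proves the upper bound in (8). The matching example is in Section B.5. ∎

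**Choosing the learning rate.** Within the range of Corollary 1, lowering $\alpha$ never increases the final error. Outside it, lowering $\alpha$ can increase $\delta^\infty$ by an arbitrary factor. For $\mathcal R$, once $\alpha\le1/(8\Gamma)$, the possible increase is bounded in terms of the discount factor alone.

---

# Supplementary Material

## A An energy inequality for TD(0)

**Lemma A.1.** *For every TD instance, each $0<\alpha\le1/(8\Gamma)$ is stable. If $(s^k,x^k,f_k)$ is stationary, square integrable, and satisfies (9) at such a rate, then*

$$\|\psi_k^{\mathsf T}x^k\|\le K(\alpha)\|f_k\|,\qquad \|\phi_k^{\mathsf T}x^k\|\le C_\gamma\|f_k\|,$$

*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* For any solution of (9), put

$$e_k=\phi_k^{\mathsf T}x^k,\qquad y_k=\psi_k^{\mathsf T}x^k,\qquad d_k=f_k-y_k,\qquad h_k=\alpha\gamma\,\phi_{k+1}^{\mathsf T}\phi_k\,d_k .$$

Then $|h_k|\le\alpha|d_k|$ and $\gamma e_{k+1}=e_k-y_k+h_k$. The form $V_k=\alpha^{-1}|x^k|^2-\gamma^2e_k^2$ is positive definite in $x^k$. Expanding the squares gives

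$$V_{k+1}-V_k=2e_k(f_k-h_k)-\Gamma^{-2}e_k^2-(y_k-h_k)^2+\alpha|\phi_k|^2d_k^2. \tag{10}$$

First let $f=0$. Using $2|eh|\le e^2/(2\Gamma^2)+2\Gamma^2h^2$, we obtain

$$V_{k+1}-V_k\le-\frac{e_k^2}{2\Gamma^2}-\big[(1-\alpha)^2-\alpha-2\alpha^2\Gamma^2\big]y_k^2\le-\frac{e_k^2}{2\Gamma^2}-\frac{y_k^2}2 .$$

Extend each initial transition to a path of positive probability that makes an update at every state. Choose these paths with a common length $T$.

If $V_T=V_0$ on such a path, then all $y_k$ and $e_k$ vanish along it. In that case $x^k$ is constant and orthogonal to every feature vector, so $x^0=0$. By compactness of the unit sphere, $V$ contracts by a fixed factor on these paths. It does not increase on any other path. Hence $\mathbb EV_k\to0$, and Proposition 1 gives stability.

In the stationary case, the left side of (10) has mean zero. Maximizing the right side over $e_k$ gives

$$\|y_k-h_k\|^2\le\Gamma^2\|f_k-h_k\|^2+\alpha\|d_k\|^2 .$$

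Therefore

$$\|y_k\|\le\Gamma\|f_k\|+(\sqrt\alpha+2\alpha\Gamma)(\|f_k\|+\|y_k\|).$$

Since $\sqrt\alpha+2\alpha\Gamma<2/3$, the first bound follows. The second follows from $(1-\gamma)\|e_k\|\le\|y_k\|+\|h_k\|$. ∎

## B Detailed proofs

### B.1 Proof of Theorem 2

Replacing $(A,b,\alpha)$ by $(A/L,b/L,\alpha L)$ preserves (1) and $\eta$, so we assume $L=1$. Then

$$X_0=\int_0^\infty e^{t\bar A^{\mathsf T}}e^{t\bar A}dt\succeq\tfrac12I,\qquad \kappa\ge\tfrac12,\qquad \alpha\le2\eta .$$

The identity $|x|^2=-2x^{\mathsf T}X_0\bar Ax$ gives $|\bar A^{-1}|\le2\kappa$. We also have $\|(\mathcal L-P)Y\|_\infty\le3\alpha\|Y\|_\infty$. Throughout this proof, $D=\alpha\,d/d\alpha$, all implied constants are absolute, and $\eta$ is sufficiently small.

For $j=\lfloor k/\tau\rfloor\ge1$, the operator $P^k-\Pi$ has norm at most $2^{-j}$ on $L^\infty$ and at most $2$ on $L^1(\pi)$. By interpolation, its norm on $L^2(\pi)$ is at most $2^{(1-j)/2}$. Thus, whenever $\Pi h=0$,

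$$\Big\|\sum_{k\ge0}P^kh\Big\|_\infty\le2\tau\|h\|_\infty,\qquad \|Gh\|\le5\tau\|h\|,\quad\text{where } Gh:=\sum_{k\ge1}(P^*)^kh. \tag{11}$$

**Step 1: stability and the size of $Z$.** The function $F=A^{\mathsf T}X_0+X_0A+I$ has $\Pi F=0$ and $\|F\|_\infty\le4\kappa$. Let $Y_1=\sum_{k\ge0}P^kF$ and $Y=X_0+\alpha Y_1$. By (11), $Y=X_0+O(\eta)$. Since $(I-P)Y_1=F$,

$$Y-\mathcal LY=\alpha I-\alpha^2A^{\mathsf T}X_0A-\alpha(\mathcal L-P)Y_1=\alpha\big(I+O(\eta)\big).$$

Proposition 1 gives stability. Applying the order-preserving map $(I-\mathcal L)^{-1}$ yields $(1-O(\eta))Z\preceq Y\preceq(1+O(\eta))Z$. As $X_0\succeq I/2$, it follows that

$$(1-O(\eta))X_0\preceq Z_i\preceq(1+O(\eta))X_0,\qquad \tfrac14I\preceq Z_i\preceq2\kappa I. \tag{12}$$

**Step 2: the derivative of $Z$.** Direct differentiation gives

$$(D\mathcal L)Z=(\mathcal L-P)Z+\alpha^2A^{\mathsf T}(PZ)A .$$

Applying $D$ to $(I-\mathcal L)Z=\alpha I$, we find

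$$(I-\mathcal L)DZ=(I-P)Z+\alpha^2A^{\mathsf T}(PZ)A .$$

Now $(I-P)Z=\alpha I+(\mathcal L-P)Z=O(\alpha\kappa)$, so (11) gives $\tilde Z:=Z-\Pi Z=O(\eta)$. Since $(I-P)Z=(I-P)\tilde Z$,

$$(I-\mathcal L)(DZ-\tilde Z)=(\mathcal L-P)\tilde Z+O(\alpha^2\kappa)=O(\alpha\eta).$$

Order preservation and $Z\succeq I/4$ then give

$$-O(\eta)Z\preceq DZ\preceq O(\eta)Z. \tag{13}$$

**Step 3: the term $B$.** The equation $u=P^*(u+\alpha g)$ implies $\Pi g=0$ and $u-\Pi u=\alpha Gg$. Since $\Pi b=0$, we get $\Pi(Au)=0$, and hence $\Pi(A\,Du)=0$.

Define $Jh=h-\bar A^{-1}\Pi(Ah)$, so that $\|Jh\|\le4\kappa\|h\|$. The condition $\Pi(Au)=0$ gives $u=J(u-\Pi u)$. Therefore

$$u=\alpha JG(Au+b),\qquad Du-u=\alpha JG(A\,Du).$$

The operator $\alpha JG$ has norm at most $20\eta$ on functions of mean zero. We conclude that

$$\|u-\alpha JGb\|\le20\eta\|u\|,\qquad \|Du-u\|=O(\eta)\|u\|,\qquad DB=(2+O(\eta))B. \tag{14}$$

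**Step 4: the term $W$.** For $\Pi h=0$, define

$$\mathcal Nh=h(z^0)+(Gh)(z^0)-(Gh)(z^1).$$

Because $Gh=P^*(h+Gh)$,

$$\|\mathcal Nh\|^2=\|h+Gh\|^2-\|Gh\|^2\le11\tau\|h\|^2 .$$

We have $\nu^0=\alpha\mathcal Ng$, so $W=\alpha\,\mathbb E[(\mathcal Ng)^{\mathsf T}Z(z^1)\mathcal Ng]$. Differentiating and using (13),

$$DW=(1+O(\eta))W+2\alpha\,\mathbb E\big[(\mathcal Ng)^{\mathsf T}Z(z^1)\,\mathcal N(A\,Du)\big].$$

By Cauchy–Schwarz, (12), and (14), the last term has absolute value at most

$$2\sqrt W\,\sqrt{22\alpha\kappa\tau}\,\|Du\|=O\big(\sqrt{\eta WB}\big).$$

**Step 5: conclusion.** Steps 3 and 4 give

$$D\delta^\infty=W+2B+O(\eta\,\delta^\infty)+O\big(\sqrt{\eta WB}\big).$$

The last term is bounded in absolute value by $B+O(\eta)W$, and also by $W+O(\eta)B$. The first bound gives the lower inequality in (5), and the second gives the upper one.

Finally, set

$$c_1=\mathbb E\big[(\mathcal Nb)^{\mathsf T}X_0\,\mathcal Nb\big],\qquad c_2=\|JGb\|^2. \tag{15}$$

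By (14), $\alpha\sqrt{c_2}=(1+O(\eta))\sqrt B$. By (12), the identity $b=g-Au$, and the triangle inequality,

$$\sqrt{\alpha c_1}=(1+O(\eta))\sqrt W+O(\sqrt{\eta B}).$$

Squaring these two relations and adding them proves (6). ∎

### B.2 Proof of Theorem 3

**The instance.** Set

$$\omega=(1-\gamma)\lambda,\qquad m=\lfloor(\tau-1)/4\rfloor,\qquad \ell=4m+1,\qquad p=\frac{\omega}{8\ell},\qquad x_0=(1-\alpha_0)^m .$$

Then $m\ge\tau/8$ and $\ell\le\min\{\tau,5m\}$.

The chain has a home state $o$ and two paths of $\ell$ states each, labeled $+$ and $-$. From $o$, it enters each path with probability $p/2$ and otherwise stays. It traverses a path deterministically and then returns to $o$.

The home state has feature $\sqrt{2\lambda}$ and reward $0$. Odd positions on a path have feature and reward $0$. The $2m$ even positions have feature $1$. On path $\pm$, the first $m$ even positions have reward $\pm1$, and the last $m$ have reward $\mp x_0$. By symmetry, $\theta^*=0$.

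The stationary probability of $o$ is $1/(1+p\ell)\ge1-p\ell\ge1/2$, so $\Sigma\ge\lambda$. From any state, the chain is at $o$ after $\ell$ steps with probability at least $1-p\ell$. Its law is then within $p\ell\le1/4$ of stationarity, so the mixing time is at most $\ell$.

A self-loop at $o$ multiplies $\theta$ by $1-2\alpha\omega$, and leaving $o$ multiplies it by $1-2\alpha\lambda$. An even position maps $\theta$ to $(1-\alpha)\theta+\alpha r$, and an odd position leaves it unchanged. By Proposition 1, every $\alpha\in(0,1]$ is stable. With $x=(1-\alpha)^m$, a whole path acts by

$$\theta\mapsto x^2\theta\pm F(\alpha),\qquad F(\alpha)=(1-x)(x-x_0).$$

Write $a=\alpha_0m\le1/4$.

**The error at $\alpha_0$.** Since $F(\alpha_0)=0$, the stationary iterate is zero at home. On the paths it is not identically zero, and it satisfies $|\theta|\le1-x_0\le a$. Therefore

$$0<\delta^\infty(\alpha_0)\le p\ell a^2=\omega a^2/8 .$$

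**The error at $\alpha=\alpha_0/2$.** Here

$$1-x\ge1-e^{-a/2}\ge a/4,\qquad x-x_0\ge\tfrac a2(1-\alpha_0)^{m-1}\ge a/4,$$

so $F\ge a^2/16$.

Between successive arrivals at $o$, the iterate is mapped to $M\theta\pm F$, where

$$M=(1-2\alpha\omega)^T(1-2\alpha\lambda)(1-\alpha)^{2m},\qquad \mathbb P(T=t)=p(1-p)^t .$$

The sign is uniform, and $\theta$, $M$, and the sign are independent. We have

$$1-\mathbb EM^2\le2\alpha(2\omega/p+2\lambda+2m)\le83a .$$

The stationary second moment on arrival is thus $F^2/(1-\mathbb EM^2)\ge F^2/(83a)$.

Given that the chain is at $o$, the number of self-loops since arrival has the law of $T$ and is independent of the value on arrival. These loops multiply the second moment by

$$\mathbb E(1-2\alpha\omega)^{2T}\ge\frac p{p+4\alpha\omega}=\frac1{1+16\alpha_0\ell}\ge\frac1{17}.$$

Hence $\delta^\infty(\alpha_0/2)\ge a^3/(2\cdot17\cdot83\cdot256)$. Dividing by the bound at $\alpha_0$ and using $a\ge\alpha_0\tau/8$ completes the proof. ∎

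### B.3 Proof of Theorem 4(a)

With zero rewards and $\alpha\le1$, a tabular update never increases the maximum norm. Once all states have been updated, that norm is at most $1-\alpha(1-\gamma)$ times its initial value. Thus every $\alpha\in(0,1]$ is stable.

**The instance.** Arrange levels $0,1,\dots,m$ in a cycle. Level $0$ has $n$ states, and each other level has one. The chain leaves a state of level $0$ with probability $p^2$, and leaves any other state with probability $p$. On leaving, it moves to a uniformly chosen state of the next level. The reward at level $j$ is $(1-\gamma)v_j$.

As $p\to0$, the value at level $j$ tends to $v_j$, and the stationary law tends to the uniform law on level $0$. The cube $\|\theta\|_\infty\le\|v\|_\infty$ is invariant, so it contains the stationary iterate.

Define $x_j(\alpha)$ by

$$x_j=\alpha\gamma\,(x_{j+1}+v_{j+1}-v_j),$$

with indices modulo $m+1$. We claim that, uniformly for $\alpha\in[a,1]$,

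$$\lim_{p\to0}\delta^\infty(\alpha)=(n-1)x_0^2+\sum_{j=1}^mx_j^2, \tag{16}$$

and that the weighted error tends to $(1-1/n)x_0^2$.

**Proof of the claim.** For a state $s$ of level $j$, put $\zeta(s)=\theta(s)-v_j-x_j$. Consider a stay at $s$ with $T$ self-loops, followed by a move to $s'$. This replaces $\theta(s)-v_j$ by

$$(1-\alpha)\big(1-\alpha(1-\gamma)\big)^T(\theta(s)-v_j)+\alpha\gamma\,(\theta(s')-v_j).$$

It therefore replaces $\zeta(s)$ by $\alpha\gamma\zeta(s')$, up to an error of at most $2\|v\|_\infty(1-a(1-\gamma))^T$. After a block of stays that covers all states, $\|\zeta\|_\infty$ is at most $\gamma$ times its previous value, plus the sum of these errors.

Condition on the current state. The sequence of states occupied in earlier stays has a law that does not depend on $p$, and it almost surely contains infinitely many disjoint covering blocks. The length of each stay tends to infinity in probability as $p\to0$.

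Look back over a fixed number of blocks, let $p\to0$, and then let the number of blocks grow. This shows that, at the start of the current stay, $\|\zeta\|_\infty\to0$ in probability, uniformly in $\alpha$. The elapsed length of the current stay also tends to infinity, so the error at the current state tends to zero. The current state has level $0$ with probability tending to one. Bounded convergence now proves the claim.

**Choice of parameters.** By the Weierstrass theorem and $a>0$, we can choose

$$h(\alpha)=\sum_{j=0}^J\Delta_j(\alpha\gamma)^{j+1}$$

with $h^2$ arbitrarily close to $f$ on $[a,1]$. Take $m>J$. Set $v_{j+1}-v_j=\Delta_j$ for $j\le J$, and $v_{j+1}=v_j$ for $J<j<m$. Then

$$x_0(\alpha)=\frac{h(\alpha)-(\alpha\gamma)^{m+1}\sum_j\Delta_j}{1-(\alpha\gamma)^{m+1}},$$

which tends uniformly to $h$ as $m\to\infty$.

Choose $m$ large, then $n$ large, and then $p$ small. The weighted error then approximates $f$. By (16), $\delta^\infty$ approximates $f$ after the rewards are divided by $\sqrt{n-1}$. ∎

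### B.4 Proof of Theorem 4(b)

Let $\alpha_0=1/(8\Gamma)$. Multiplying both features and rewards by $\sqrt{\alpha_0}$ has the same effect in (3) as multiplying $\alpha$ by $\alpha_0$. It therefore suffices to approximate a nonnegative continuous function $f$ on $\mathcal I=[a\alpha_0,\alpha_0]$. All rates up to $\alpha_0$ are stable by Lemma A.1.

**A dense family.** Put $\Lambda_i=4^{-i}/2$ for $i\ge1$. We first show that the functions

$$h(\alpha)=\sum_{i=1}^m t_i\,\frac{\alpha\gamma\Lambda_i}{1-\alpha\gamma\Lambda_i},\qquad m\ge1,\quad t_i\in\mathbb R, \tag{17}$$

are dense in $C(\mathcal I)$. Suppose a signed measure $\varrho$ annihilates them. The function $x\mapsto\int\alpha\gamma x(1-\alpha\gamma x)^{-1}d\varrho(\alpha)$ is analytic near zero and vanishes along $\Lambda_i\to0$. All moments of $\varrho$ of positive order thus vanish. Since $0\notin\mathcal I$, this forces $\varrho=0$.

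Fix $h$ of the form (17) with $h^2$ close to $f$. Implied constants below may depend on $m$, the $t_i$, $\gamma$, and $a$. They do not depend on $\alpha\in\mathcal I$ or on the small parameter $\beta>0$.

**The instance.** A state is a vector $(\sigma_0,\dots,\sigma_m)$ of independent uniform signs, drawn afresh at every step. Define

$$\chi_0=\sigma_0,\qquad \chi_i=2^{-i}\sigma_i\mathbf 1_{\{\sigma_0=1\}}\quad(i\ge1).$$

Then $\mathbb E\chi=0$ and $\mathbb E\chi\chi^{\mathsf T}=\Lambda:=\operatorname{diag}(1,\Lambda_1,\dots,\Lambda_m)$. Moreover,

$$\mathbb E[\chi_0\chi_i\chi_j]=\Lambda_i\mathbf 1_{\{i=j\}}\qquad(i\ge1,\ j\ge0). \tag{18}$$

Let $v=(0,1,\dots,1)^{\mathsf T}$, $t=(0,t_1,\dots,t_m)^{\mathsf T}$, and $S=\operatorname{diag}(\beta^2,1,\dots,1)$. Set

$$\varphi=\chi+\beta v,\qquad \bar\psi=\varphi-\gamma\beta v,\qquad \phi=S\varphi,\qquad r=\bar\psi^{\mathsf T}t .$$

For small $\beta$, we have $|\phi|\le1$. The value function is $\varphi^{\mathsf T}t$, so it is representable and $\theta^*=S^{-1}t$.

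Put $w=S\theta$, and mark quantities at the next step by $+$. The update becomes

$$w^+=w+\alpha S^2\varphi\,d,\qquad d=\bar\psi^{\mathsf T}(t-w)+\gamma\,(\chi^+)^{\mathsf T}w .$$

Apply Lemma A.1 to the stationary $\theta^k$, with input $r(s^k)$. Its two bounds give $\|\phi_{k+1}^{\mathsf T}\theta^k\|=O(1)$. Since $s^{k+1}$ is independent of $\theta^k$, the square of this norm is at least $\mathbb E[w^{\mathsf T}\Lambda w]$. Hence $\|w\|=O(1)$ and $\|d\|=O(1)$.

**The mean of $w_0$.** Let $\mu=\mathbb Ew$ and $M=\mathbb E[\varphi w^{\mathsf T}]$. Independence of $s^+$ from $(s,w)$ gives

$$\mathbb E[w^+\mid s^+]=\mu+\alpha\gamma S^2M\chi^+. \tag{19}$$

By stationarity, (19) also holds without the superscripts, and $\mathbb E[\varphi d]=0$. Define the linear map

$$\mathcal F(\mu,M)=\Big(\mathbb E\big[\varphi\bar\psi^{\mathsf T}(\mu+\alpha\gamma S^2M\chi)\big],\ \ M-\beta v\mu^{\mathsf T}-\alpha\gamma\Lambda M^{\mathsf T}S^2\Big).$$

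Substituting (19) into $\mathbb E[\varphi d]=0$ and into the definition of $M$ gives

$$\mathcal F(\mu-t,M)=(0,\ \beta vt^{\mathsf T}). \tag{20}$$

At $\beta=0$, the map $\mathcal F$ is block triangular. Its diagonal blocks are $\Lambda$ and the identity minus a strict contraction. Thus $\mathcal F^{-1}$ is uniformly bounded for small $\beta$, and $(\mu-t,M)=O(\beta)$.

The diagonal entries of the second component of (20) now give

$$M_{ii}=\frac{\beta t_i}{1-\alpha\gamma\Lambda_i}+O(\beta^2)\qquad(i\ge1).$$

By (18), coordinate $0$ of the first component gives

$$\mu_0=-\alpha\gamma\sum_{i\ge1}\Lambda_iM_{ii}+O(\beta^2)=-\beta h(\alpha)+O(\beta^2). \tag{21}$$

**The variance of $w_0$.** Let $\omega=w_0-\mu_0$, $\hat\mu=\mathbb E[\omega w]$, and $\hat M=\mathbb E[\omega\varphi w^{\mathsf T}]$. Since $\omega^+-\omega=\alpha\beta^4\varphi_0d$, we have $\|\omega^+-\omega\|=O(\beta^4)$. Stationarity gives $\mathbb E[\omega w^+]=\hat\mu+O(\beta^4)$. The argument for (19), with the extra weight $\omega$, then yields

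$$\mathbb E[\omega^+w^+\mid s^+]=\hat\mu+\alpha\gamma S^2\hat M\chi^++O(\beta^4). \tag{22}$$

Next, $\mathbb E[\omega\varphi_id]=O(\beta^4)$ for every $i$. For $i\ge1$, this follows from $\mathbb E[\omega(w_i^+-w_i)]=O(\beta^4)$. For $i=0$, the identity $\mathbb E(\omega^+)^2=\mathbb E\omega^2$ gives

$$2\,\mathbb E[\omega\varphi_0d]=-\alpha\beta^4\,\mathbb E[\varphi_0^2d^2].$$

Also $\mathbb E[\omega\varphi r]=\mathbb E[\omega^+\varphi^+r^+]=O(\beta^4)$, because $\omega$ is centered and independent of $s^+$. Subtracting, we get $\mathbb E[\varphi\bar\psi^{\mathsf T}\omega w]=O(\beta^4)$.

Substitute (22) into this relation and into the definition of $\hat M$. The result is $\mathcal F(\hat\mu,\hat M)=O(\beta^4)$, so $\operatorname{Var}(w_0)=\hat\mu_0=O(\beta^4)$.

**Conclusion.** Together with (21), this gives

$$\delta^\infty=\beta^{-4}\big(\mu_0^2+\operatorname{Var}(w_0)\big)+\sum_{i\ge1}\mathbb E(w_i-t_i)^2=\beta^{-2}\big(h(\alpha)^2+O(\beta)\big).$$

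Multiplying the rewards by $\beta$ and taking $\beta$ small completes the proof. ∎

### B.5 Sharpness in Theorem 5

Take the deterministic cycle $s^{k+1}=s^k+1$ modulo $n$, started uniformly. Choose $\omega\in(2\pi/n)\mathbb Z$ with $\omega\to\arccos\gamma$ as $n\to\infty$. Set

$$w=e^{\mathrm i\omega},\qquad \zeta=we^{2\pi\mathrm i/n},\qquad \phi(s)=(\cos\omega s,\ \sin\omega s)^{\mathsf T},\qquad r(s)=\operatorname{Re}\zeta^s .$$

For large $n$, orthogonality of Fourier modes gives $\Sigma=I/2$ and $\theta^*=0$.

With $a=(1,-\mathrm i)^{\mathsf T}$, we have $\phi(s)=\frac12(aw^s+\bar a\bar w^s)$, $a^{\mathsf T}a=0$, and $a^{\mathsf T}\bar a=2$. Define

$$\vartheta(s)=\frac{\zeta^s}2\Big(\frac{aw^s}{\zeta w-1}+\frac{\bar a\bar w^s}{\zeta\bar w-1}\Big),\qquad \ell=\frac12\Big(\frac{1-\gamma\bar w}{\zeta w-1}+\frac{1-\gamma w}{\zeta\bar w-1}\Big).$$

Direct substitution gives

$$\vartheta(s+1)-\vartheta(s)=\zeta^s\phi(s),\qquad \big(\phi(s)-\gamma\phi(s+1)\big)^{\mathsf T}\vartheta(s)=\ell\zeta^s .$$

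As $n\to\infty$, we have $\ell=n(1-\gamma w)/(4\pi\mathrm i)+O(1)$. Therefore

$$|\ell|\to\infty,\qquad \ell/|\ell|\to-\gamma-\mathrm i\sqrt{1-\gamma^2}.$$

In particular, $1+\alpha\ell\ne0$ for large $n$. The stationary solution of (3) is then $\theta^k=\operatorname{Re}[\alpha\vartheta(s^k)/(1+\alpha\ell)]$, and

$$\mathcal R(\alpha)=\frac12\Big|\frac{\alpha\ell}{1+\alpha\ell}\Big|^2 .$$

For each fixed $t>0$, the rate $t/|\ell|$ tends to zero, and

$$\mathcal R(t/|\ell|)\to\frac{t^2}{2(1-2\gamma t+t^2)} .$$

This limit equals $1/(2(1-\gamma^2))$ at $t=1/\gamma$, and it tends to $1/2$ as $t\to\infty$. This proves the lower bound in (8). Adding a small holding probability makes the example aperiodic. It changes $\mathcal R$ arbitrarily little, by continuity of the moment equations. ∎

## C Connections to existing techniques

- Theorem 1 is a positive splitting argument in the style of [17]. The corresponding stationary covariance formula for least squares appears in [4].
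- The equation for $u$ in terms of the reversed chain underlies the bias expansion of [9], and $\mathcal N$ is the reverse martingale approximation of [6]. Step 1 of Section B.1 is the perturbed Lyapunov function method [10]. We add the relative derivative bounds (13) and (14), and combine them through (2).
- Lemma A.1 follows the energy arguments used for the least mean squares (LMS) filter [7] and for worst-case TD prediction [16]. Equation (9) turns it into a comparison between two learning rates.
- Section B.5 adapts the observation in [5] that sinusoidal features make LMS time invariant. A larger LMS step size is also known to reduce the output error for some dependent inputs [14]. That effect concerns the fit to the observed signal, whereas $\delta^\infty$ and $\mathcal R$ measure distance from $\theta^*$.
- Theorem 4 is similar in spirit to [2], where the risk of linear regression is given an arbitrary pattern of ascents and descents as the dimension varies.
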